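# Minimax Theorems with Finitely Many Strategies for Set-Valued Mappings: The Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a set-valued mapping $F(x,y)$ that is convex-like and semicontinuous in a compact variable $x$ and concave-like in $y$. Its values are compact subsets of an order interval in a $d$-dimensional space, $d\ge2$, ordered by a closed convex pointed cone with interior. We ask how many points $x$ must be fixed in the worst case, before $y$ is known, to reach every maximin level in the interval within $\varepsilon$. Under the "below" cone-convexities, the answer lies between $(c/\varepsilon)^{2d-2}$ and $(A\log d/\varepsilon)^{2d-2}$ for every cone, with absolute constants $c$ and $A$. Under the "above" cone-convexities, it has order $\varepsilon^{-(2m-2)}$ for a fixed cone with $m$ facets, and it is superpolynomial for every nonpolyhedral cone. For the Lorentz cone in fixed dimension $d\geq3$ it is $\exp(\varepsilon^{-(d-2)/2+o(1)})$.

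## 1. Introduction

Fan's theorem [1] says that the minimizer in a convex-like and concave-like scalar game loses nothing by moving first. Blackwell [2] observed that this fails for vector payoffs, and he recovered it by repeating the game. For games played once, the search for a substitute has produced inclusions between sets of efficient points, both for vector-valued functions [3, 4] and for set-valued mappings [5, 6]. It has also produced solution concepts based on set relations [7]. The inclusions compare a maximin point with efficient outcomes, but they do not measure the cost of moving first.

Here we measure that cost, under the cone-convexities studied by Lin, Ansari, and Lai [6]. Suppose that the minimizer can meet a level $v$ once $y$ is known. We let the minimizer prepare a finite set $S$ in advance and choose from $S$ afterwards. In Fan's theorem, one point is enough. Let $N^-(\varepsilon)$ and $N^+(\varepsilon)$ be the worst-case numbers of points needed for accuracy $\varepsilon$ under the below- and above-convexities, respectively. We assume compactness and semicontinuity in $x$, and that payoffs and levels lie in a fixed order interval. For every closed convex pointed cone with interior in dimension $d\ge2$, we prove that

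$$\Big(\frac1{230\,\varepsilon}\Big)^{2d-2}\le N^-(\varepsilon)\le\Big(\frac{A\log d}{\varepsilon}\Big)^{2d-2},\qquad 0<\varepsilon\le1, \tag{1.1}$$

where $A$ is absolute, and that

$$\lim_{\varepsilon\to0}\frac{\log N^+(\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}2m-2&\text{if the cone is polyhedral with $m$ facets,}\\ \infty&\text{if it is not polyhedral.}\end{cases} \tag{1.2}$$

We also determine $\log N^+(\varepsilon)$ for every such cone in fixed dimension, up to logarithmic factors and a constant rescaling of $\varepsilon$. The two kinds of cone-convexity coincide for vector-valued functions, but for set-valued mappings they lead to different minimax theorems.

The closest earlier work concerns finite adaptability in robust optimization, introduced by Bertsimas and Caramanis [8]. Kedad-Sidhoum, Medvedev, and Meunier [9] proved convergence as $|S|\to\infty$ under a continuity assumption, without a rate. Kurtz [10] gave bounds on $|S|$ that depend on the dimension of the uncertainty set. El Housni and Goyal [11] showed that polynomially many points may gain little over one point when the number of constraints grows. For vector-valued functions and fixed $d$, a crude bound $\varepsilon^{-O(d^2)}$ follows from Blackwell's half-space condition and Carathéodory's theorem. Our contributions are the exact exponent, its near uniformity in the dimension, and the classification for set-valued mappings.

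Section 2 lists the known results that we use, and Section 3 defines $N^\pm$. Sections 4 and 5 treat the below- and above-convexities.

## 2. Preliminaries

Let $Z$ be a real vector space of dimension $d=n+1\ge2$. Let $C\subset Z$ be a closed convex pointed cone, and fix $k\in\operatorname{int}C$. We write $u\le v$ if $v-u\in C$, denote the dual cone by $C^*$, and put

$$I=\{z:0\le z\le k\},\qquad B=\{\xi\in C^*:\xi(k)=1\},\qquad E=\{\xi\in Z^*:\xi(k)=0\}. \tag{2.1}$$

The set $B$ is an $n$-dimensional convex body in a translate of $E$. The letter $A$ denotes absolute constants, which may change from line to line.

**Definition 2.1** (see [12]). The *Gerstewitz function* is

$$\gamma(z)=\min\{t\in\mathbb R:z\le tk\}=\max_{\xi\in B}\xi(z). \tag{2.2}$$

We give $Z$ the norm $\|z\|=\max_{\xi\in B}|\xi(z)|$, and $Z^*$ the dual norm. The unit ball of $Z$ is $\{z:-k\le z\le k\}$, and $\gamma$ is $1$-Lipschitz. Let $\kappa$ be the Banach–Mazur distance from $Z$ to Euclidean space, and put

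$$L=1+\log_2\kappa. \tag{2.3}$$

John's theorem gives $\kappa\le\sqrt d$, so $L\le3\log d$.

**Theorem 2.2** (Fan [1]). *Let $X$ be a nonempty compact Hausdorff space, $Y$ a nonempty set, and $\varphi:X\times Y\to\mathbb R$ lower semicontinuous in $x$. Suppose that for all $x_1,x_2,y_1,y_2$ and $\lambda\in[0,1]$ there are $x',y'$ with*

$$\varphi(x',\cdot)\le\lambda\varphi(x_1,\cdot)+(1-\lambda)\varphi(x_2,\cdot),\qquad \varphi(\cdot,y')\ge\lambda\varphi(\cdot,y_1)+(1-\lambda)\varphi(\cdot,y_2).$$

*Then $\min_x\sup_y\varphi=\sup_y\min_x\varphi$.*

For a convex body $K$ in a Euclidean space, $M^*(K)$ is the mean of its support function over the unit sphere. If $K$ is the unit ball of a norm, $M(K)$ is the mean of that norm over the sphere. The polar of $K$ is $K^\circ$.

**Lemma 2.3.**

(a) *(Figiel, Tomczak-Jaegermann, and Pisier; see [13, Chapters 2 and 3].) A finite-dimensional normed space with unit ball $U$, at distance at most $\kappa$ from Euclidean space, has an inner product for which $M(U)M^*(U)\le A(1+\log_2\kappa)$.*

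(b) *(Urysohn; see [13, Chapter 1].) Every convex body $K\subset\mathbb R^n$ satisfies $\operatorname{vol}K\le(5M^*(K)/\sqrt n)^n$.*

(c) *(Rogers and Shephard; see [14].) It also satisfies $\operatorname{vol}(K-K)\le4^n\operatorname{vol}K$.*

(d) *(Santaló, see [14]; Milman and Pajor [15].) The origin can be chosen in $\operatorname{int}K$ so that $K^\circ$ has centroid $0$. Then $\operatorname{vol}(K^\circ\cap-K^\circ)\ge2^{-n}\operatorname{vol}K^\circ$.*

The next lemma combines the Haussler–Welzl net theorem with linear programming duality.

**Lemma 2.4** (see [16, Chapter 10]). *Let $K_1,\dots,K_\nu$ be nonempty intersections of $B$ with open half-spaces. Let $\tau$ be the least size of a set meeting all of them. Let $\tau^*\geq1$ be the maximum of $\sum_i\omega_i$ over weights $\omega_i\ge0$ with $\sum_{i:\xi\in K_i}\omega_i\le1$ for all $\xi\in B$. Then $\tau\le Ad\,\tau^*\log(2\tau^*)$.*

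## 3. Cone-Convexities and Minimax Numbers

From now on, $X$ is a nonempty compact Hausdorff space, $Y$ is a nonempty set, and $F:X\times Y\rightrightarrows I$ has nonempty compact values. The values need not be convex.

**Definition 3.1** (compare [6, Definition 3.1]).

(a) $F$ is *below-admissible* if $x\mapsto\min\xi(F(x,y))$ is lower semicontinuous for all $y\in Y$ and $\xi\in B$, and $F$ is below-$C$-convex-like in $x$ and below-$C$-concave-like in $y$. The last two conditions mean that, given $x_1,x_2,y_1,y_2$ and $\lambda\in[0,1]$, there are $x',y'$ with

$$\begin{aligned}\lambda F(x_1,y)+(1-\lambda)F(x_2,y)&\subset F(x',y)+C&&\forall y,\\ F(x,y')&\subset\lambda F(x,y_1)+(1-\lambda)F(x,y_2)+C&&\forall x.\end{aligned} \tag{3.1}$$

(b) $F$ is *above-admissible* if $x\mapsto\max\xi(F(x,y))$ is lower semicontinuous for all $y\in Y$ and $\xi\in B$, and (3.1) is replaced by

$$\begin{aligned}F(x',y)&\subset\lambda F(x_1,y)+(1-\lambda)F(x_2,y)-C&&\forall y,\\ \lambda F(x,y_1)+(1-\lambda)F(x,y_2)&\subset F(x,y')-C&&\forall x.\end{aligned} \tag{3.2}$$

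**Remark 3.2.** As in Fan's theorem, $x'$ does not depend on $y$, and $y'$ does not depend on $x$. The semicontinuity in (a) holds if $F(\cdot,y)$ is upper semicontinuous, and that in (b) holds if $F(\cdot,y)$ is lower semicontinuous.

Call $F$ *bilinear* if $X,Y$ are simplices of probability vectors on finite sets and $F(x,y)=\sum_{a,b}x_ay_bG(a,b)$, with nonempty compact convex sets $G(a,b)\subset I$. Bilinear mappings are admissible in both senses. We identify the indices $a,b$ with vertices of the simplices.

**Definition 3.3.** For $S\subset X$, put

$$V^-(S)=\bigcap_{y\in Y}\bigcup_{x\in S}\big(F(x,y)+C\big),\qquad V^+(S)=\bigcap_{y\in Y}\bigcup_{x\in S}\{v:F(x,y)\subset v-C\}. \tag{3.3}$$

The *minimax number* $N^-(\varepsilon)$ is the least $N\in\mathbb N\cup\{\infty\}$ such that every below-admissible $F$, on any $X$ and $Y$, has a set $S$ with $|S|\le N$ and

$$\big(V^-(X)\cap I\big)+\varepsilon k\subset V^-(S). \tag{3.4}$$

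The number $N^+(\varepsilon)$ is defined in the same way, using above-admissible mappings and $V^+$.

The sets $V^\pm(X)$ consist of the maximin levels, and the sets $\bigcup_xV^\pm(\{x\})$ consist of the minimax levels. The inclusion $V^\pm(S)\subset V^\pm(X)$ always holds. The numbers $N^\pm(\varepsilon)$ depend only on $C$, $k$, and $\varepsilon$. In dimension one they equal $1$, by Theorem 2.2.

The following examples explain the choice of hypotheses.

**Example 3.4.** In [6, Theorems 4.1 and 4.5], above-convexity in $x$ is paired with below-concavity in $y$. This pairing gives no bound on $|S|$, even when $Z=\mathbb R$, $C=\mathbb R_+$, and $k=1$. Let $\varepsilon<1/2$ and $\nu\in\mathbb N$.

First take $X=\{1,\dots,2\nu\}$, $Y=\{y\in[0,1]^{2\nu}:\sum y_i\le\nu\}$, and $F(x,y)=[y_x,1]$. Then $1/2\in V^-(X)$, but $V^-(S)=[1,\infty)$ whenever $1\le|S|\le\nu$.

Next let $X$ be the probability simplex in $\mathbb R^\nu$, let $Y=\{1,\dots,\nu\}$, and put $F(x,y)=[0,1-x_y]$. Then $0\in V^+(X)$, but $\varepsilon\in V^+(S)$ forces $|S|\ge\nu$.

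Moreover, the constant mapping $F\equiv[0,1]$ satisfies the hypotheses of [6, Theorem 4.1], while the two sides of the equality stated there are $0$ and $1$. Our proofs use none of the theorems of [6].

**Example 3.5.** Natural quasiconvexity and quasiconcavity also give no bound. Take $X=Y=[0,1]$, $C=\mathbb R^2_+$, $k=(1,1)$, and

$$f(x,y)=\big(\varphi(x-y),\,1-\varphi(x-y)\big),\qquad\varphi(t)=\min\{1,\max\{0,\tfrac12+\nu t\}\}.$$

In each variable, $f$ moves monotonically along a segment, and $k/2$ is a maximin level. For $\varepsilon<1/2$, the inequality $f(x,y)\le(1/2+\varepsilon)k$ requires $|x-y|\le\varepsilon/\nu$. Hence at least $\nu$ points are needed.

## 4. Minimax Theorems under Below-Convexities

The upper bound rests on a finite form of the Gale–Nikaido–Debreu lemma [17], in which the candidate solutions are listed before the data are known. To prove it, we combine randomized rounding with a fixed point, as Kakade and Foster [18] did for calibration. We then add noise, which makes the outcome of the rounding almost irrelevant.

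Let $\ell\in\mathbb R^n$ be a random vector whose coordinates are independent with density $\frac12e^{-|t|}$. The first lemma uses the reduction to randomized response from differential privacy [19] and Pisier's argument for bounding the $K$-convexity constant [13].

**Lemma 4.1.** *Let $g:\mathbb R^n\to Z$ be Borel with $\|g\|\le1$, and put $W(a)=\mathbb E\,g(a+\ell)$ for $a\in\mathbb R^n$. Let $0<\delta\le1/2$. If $\mathbf a$ is a random vector with independent coordinates, each confined to an interval of length $\delta$, then*

$$\mathbb E\|W(\mathbf a)-\mathbb EW(\mathbf a)\|\le7L\delta. \tag{4.1}$$

*Proof.* Let $\mathbf a'$ be an independent copy of $\mathbf a$. By Jensen's inequality, it suffices to bound $\mathbb E\|W(\mathbf a)-W(\mathbf a')\|$. Interchanging $\mathbf a_i$ and $\mathbf a_i'$ for any set of indices preserves the joint law. So it suffices to fix $b^+,b^-\in\mathbb R^n$ with $|b_i^+-b_i^-|\le\delta$ and to prove

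$$\mathbb E_\sigma\|W(b(\sigma))-W(b(-\sigma))\|\le7L\delta, \tag{4.2}$$

where $\sigma$ is uniform on $\{-1,1\}^n$ and $b(\sigma)=(b_i^{\sigma_i})_i$.

Let $\phi_i^\pm$ be the density of $b_i^\pm+\ell_i$, and put $\rho=\tanh(\delta/2)\le\delta/2\le1/4$. The ratio $\phi_i^+/\phi_i^-$ lies in $[e^{-\delta},e^\delta]$, so $|\phi_i^+-\phi_i^-|\le\rho(\phi_i^++\phi_i^-)$. Therefore

$$\psi_i^\pm=\frac{\phi_i^++\phi_i^-}2\pm\frac{\phi_i^+-\phi_i^-}{2\rho}$$

are probability densities, and $\phi_i^\pm=\frac{1+\rho}2\psi_i^\pm+\frac{1-\rho}2\psi_i^\mp$. For $\omega\in\{-1,1\}^n$ and $t\in\mathbb R$, define

$$h(\omega)=\int g(u)\prod_i\psi_i^{\omega_i}(u_i)\,du,\qquad\Psi(t)(\sigma)=\sum_\omega h(\omega)\prod_i\frac{1+t\sigma_i\omega_i}2. \tag{4.3}$$

Then $\|h(\omega)\|\le1$ and $W(b(\pm\sigma))=\Psi(\pm\rho)(\sigma)$.

Regard $\Psi$ as a polynomial with values in $L^2(\{-1,1\}^n;Z)$. For $|t|\le1$, the sum in (4.3) is a convex combination, so $\|\Psi(t)\|\le1$. Also $\Psi(t)=\sum_jt^jh_j$, where $h_j$ is the part of degree $j$ in the Walsh expansion of $h$. The map $h\mapsto h_j$ is an orthogonal projection for every Euclidean norm on $Z$. Hence $\|h_j\|\le\kappa$.

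Put $R=\lceil\log_2\kappa\rceil\le L$ and $\Psi_R(t)=\sum_{j\le R}t^jh_j$. For $|t|\le1/2$, we have $\|\Psi_R(t)\|\le1+\kappa2^{-R}\le2$. Bernstein's inequality, applied after composing with linear functionals, gives

$$\|\Psi_R'(t)\|\le\frac{2R}{\sqrt{1/4-t^2}}\le5R,\qquad|t|\le\tfrac14.$$

On the same interval, the derivative of $\Psi-\Psi_R$ has norm at most

$$\kappa\sum_{j>R}j4^{1-j}\le\kappa\sum_{j>R}2^{1-j}\le2.$$

Thus $\|\Psi(\rho)-\Psi(-\rho)\|\le2\rho(5R+2)\le7L\delta$, which implies (4.2). □

**Proposition 4.2.** *Let $0<\varepsilon\le1$. There are a finite set $P\subset B$ and a family $\mathcal M$ of at most $(AL/\varepsilon)^{2n}$ probability vectors on $P$ with the following property. Whenever $w:P\to Z$ satisfies*

$$\|w(p)\|\le1,\qquad p(w(p))\le0,\qquad\forall p\in P, \tag{4.4}$$

*there is $\mu\in\mathcal M$ with $\sum_p\mu_pw(p)\le\varepsilon k$.*

*Proof.* Put $\eta=\varepsilon/6$ and $\delta=\eta/(7L)$.

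*Step 1: coordinates.* Let $U$ be the unit ball of $E$. As a subspace of $Z^*$, the space $E$ is at distance at most $\kappa$ from Euclidean space. Scale the inner product of Lemma 2.3(a) so that

$$M(U)=\frac\eta{\sqrt{2n}},\qquad M^*(U)\le\frac{AL\sqrt n}\eta. \tag{4.5}$$

The average of $\mathbb E\|\sum_i\ell_iu_i\|$ over all orthonormal bases $(u_i)$ is $M(U)\,\mathbb E(\sum_i\ell_i^2)^{1/2}$. This is at most $\eta$, since $\mathbb E\ell_i^2=2$. Choose a basis for which the expectation is at most $\eta$. Using this basis and an origin in $B$, identify the affine hull of $B$ with $\mathbb R^n$. Then

$$B\subset2U,\qquad\mathbb E\|\ell\|\le\eta. \tag{4.6}$$

*Step 2: the family.* Let $P\subset B$ be a finite $\eta$-net, and let $\pi:\mathbb R^n\to P$ be a Borel nearest-point map, both for $\|\cdot\|$. Let $\Gamma$ be the set of points of $\delta\mathbb Z^n$ in $B+[-\delta,\delta]^n$. Let $\mathcal M$ consist of the laws of $\pi(a+\ell)$, $a\in\Gamma$.

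The cubes of side $\delta$ centered at the points of $\Gamma$ have disjoint interiors. They lie in the sum of $2U$ and a Euclidean ball of radius $2\delta\sqrt n$. By Lemma 2.3(b) and (4.5),

$$|\mathcal M|\le\Big(\frac{5\,(2M^*(U)+2\delta\sqrt n)}{\delta\sqrt n}\Big)^n\le\Big(\frac{AL}\varepsilon\Big)^{2n}. \tag{4.7}$$

*Step 3: a fixed point.* Given $w$ as in (4.4), put $W(a)=\mathbb E\,w(\pi(a+\ell))$. We must find $a\in\Gamma$ with $\gamma(W(a))\le\varepsilon$.

For $\xi\in B$, let $\mathbf a(\xi)\in\Gamma$ be independent of $\ell$, with

$$\mathbb P\{\mathbf a(\xi)=a\}=\prod_i\max\{0,\,1-|\xi_i-a_i|/\delta\}. \tag{4.8}$$

This rounds each coordinate independently to an adjacent multiple of $\delta$, with mean $\xi_i$. If $\mathbf a'$ is an independent copy, then $\mathbf a(\xi)-\mathbf a'$ has independent symmetric coordinates in $[-\delta,\delta]$. With $\sigma$ as in (4.2), convexity gives

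$$\mathbb E\|\mathbf a(\xi)-\xi\|\le\mathbb E\|\mathbf a(\xi)-\mathbf a'\|\le\delta\,\mathbb E\|\sigma\|\le\delta\,\mathbb E\|\ell\|\le\eta.$$

The third inequality follows by conditioning on the signs of $\ell$, since $\mathbb E|\ell_i|=1$. For every $q\in\mathbb R^n$, we have $\|\pi(q)-\xi\|\le2\|q-\xi\|+\eta$. Hence

$$\mathbb E\|\pi(\mathbf a(\xi)+\ell)-\xi\|\le5\eta. \tag{4.9}$$

By (4.8), the mapping $\Phi(\xi)=\mathbb EW(\mathbf a(\xi))$ is continuous on $B$. By (4.4), $\xi(w(p))\le\|\xi-p\|$. So (4.9) gives $\xi(\Phi(\xi))\le5\eta$ for every $\xi\in B$. Apply Kakutani's fixed-point theorem to

$$\xi\mapsto\{\xi'\in B:\xi'(\Phi(\xi))=\gamma(\Phi(\xi))\},$$

which has a closed graph and nonempty convex values. At a fixed point $\xi$, we obtain $\gamma(\Phi(\xi))\le5\eta$.

*Step 4: one lattice point.* By Lemma 4.1 with $g=w\circ\pi$, some value $a\in\Gamma$ of $\mathbf a(\xi)$ satisfies $\|W(a)-\Phi(\xi)\|\le7L\delta=\eta$. Thus $\gamma(W(a))\le6\eta=\varepsilon$. □

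**Theorem 4.3.** *Let $F:X\times Y\rightrightarrows I$ be below-admissible, and let $0<\varepsilon\le1$. There is $S\subset X$ with $|S|\le(AL/\varepsilon)^{2d-2}$ such that*

$$\Big(I\cap\bigcap_{y\in Y}\bigcup_{x\in X}\big(F(x,y)+C\big)\Big)+\varepsilon k\ \subset\ \bigcap_{y\in Y}\bigcup_{x\in S}\big(F(x,y)+C\big). \tag{4.10}$$

*Proof.* Take $P$ and $\mathcal M$ from Proposition 4.2. For $p\in P$, the function $\varphi_p(x,y)=\min p(F(x,y))$ satisfies the hypotheses of Theorem 2.2, by (3.1). Choose $x_p$ with

$$\sup_y\varphi_p(x_p,y)=\sup_y\min_x\varphi_p(x,y). \tag{4.11}$$

For each $\mu\in\mathcal M$, repeated use of the first line of (3.1) gives a point $x_\mu$ with

$$\sum_p\mu_pF(x_p,y)\subset F(x_\mu,y)+C,\qquad\forall y\in Y. \tag{4.12}$$

Put $S=\{x_\mu:\mu\in\mathcal M\}$.

Let $v\in V^-(X)\cap I$ and $y\in Y$. The right side of (4.11) is at most $p(v)$. So there is $z_p\in F(x_p,y)$ with $p(z_p)\le p(v)$. Since $z_p,v\in I$, the vectors $w(p)=z_p-v$ satisfy (4.4). Hence $\sum_p\mu_pz_p\le v+\varepsilon k$ for some $\mu\in\mathcal M$. By (4.12), $v+\varepsilon k\in F(x_\mu,y)+C$. □

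The exponent is optimal for every cone. In the construction below, the minimizer must match two independent $n$-dimensional parameters, a location and a slope. The payoffs come from subgradients of the loss that defines geometric quantiles [20].

**Theorem 4.4.** *Let $0<\varepsilon\le1$ and $v=\frac{1+\varepsilon}2k$. There is a single-valued bilinear mapping $f:X\times Y\to I$ such that $v\in V^-(X)$, and such that $v+\varepsilon k\in V^-(S)$ implies*

$$|S|\ge(230\,\varepsilon)^{-(2d-2)}. \tag{4.13}$$

*Proof.* Translate $B$ to a body $K\subset E$ positioned as in Lemma 2.3(d). We identify $Z$ with the space of affine functions on $K$. Then $k$ is the constant $1$, and the order is pointwise.

Let $|\cdot|$ be the norm with unit ball $D=K-K$. For each $t\in E$, choose $J(t)\in D^\circ$ with $\langle J(t),t\rangle=|t|$. Put $\eta=5\varepsilon$, and choose three finite sets:

- an $\varepsilon$-net $P\subset K$ for $|\cdot|$;
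- a maximal set $\Theta\subset\frac12K$ in which distinct points have difference outside $4\eta D$;
- a maximal set $\Lambda\subset\frac12D^\circ$ in which distinct points have difference outside $2\eta(K^\circ-K^\circ)$.

By maximality, $\Theta+4\eta D$ covers $\frac12K$, and $\Lambda+2\eta(K^\circ-K^\circ)$ covers $\frac12D^\circ$. Also $D^\circ\supset\frac12(K^\circ\cap-K^\circ)$. Comparing volumes by Lemma 2.3(c) and (d), we get

$$|\Theta|\ge(32\eta)^{-n},\qquad|\Lambda|\ge(64\eta)^{-n}. \tag{4.14}$$

Let $X$ and $Y$ be the probability simplices on $P$ and on $\Theta\times\Lambda$. Define

$$z_{p\theta\alpha}(t)=\langle\alpha-J(p-\theta),\,t-p\rangle,\qquad f(x,y)=\frac k2+\frac13\sum_{p,\theta,\alpha}x_p\,y_{\theta\alpha}\,z_{p\theta\alpha}. \tag{4.15}$$

For $t\in K$, the absolute value of $z_{p\theta\alpha}(t)$ is at most $\frac32|t-p|\le\frac32$. So $f$ takes values in $I$.

Fix $y$. For each $t\in K$, a point $p\in P$ with $|t-p|\le\varepsilon$ gives $f(p,y)(t)\le(1+\varepsilon)/2$. Apply Theorem 2.2 to the biaffine function $(x,t)\mapsto f(x,y)(t)$. It yields $x$ with $f(x,y)\le v$. Thus $v\in V^-(X)$.

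We claim that a given $x$ satisfies $f(x,(\theta,\alpha))\le v+\varepsilon k$ for at most one vertex $(\theta,\alpha)$ of $Y$. This inequality implies that $z=\sum_px_pz_{p\theta\alpha}$ is at most $9\varepsilon/2\le\eta$ on $K$. Put $\bar p=\sum_px_pp$. Since $\alpha\in\frac12D^\circ$,

$$\eta\ge z(\theta)=\sum_px_p\big(|p-\theta|-\langle\alpha,p-\theta\rangle\big)\ge\tfrac12|\bar p-\theta|\ge0. \tag{4.16}$$

By the separation of $\Theta$, the point $x$ determines $\theta$. It therefore also determines $s=\sum_px_pJ(p-\theta)$. For $t\in\frac12K$ we have $\theta+t\in K$, so

$$\langle\alpha-s,t\rangle=z(\theta+t)-z(\theta)\le\eta.$$

Hence $\alpha\in s+2\eta K^\circ$. By the separation of $\Lambda$, this determines $\alpha$, and the claim follows.

Consequently, $v+\varepsilon k\in V^-(S)$ implies

$$|S|\ge|\Theta||\Lambda|\ge(160\varepsilon)^{-n}(320\varepsilon)^{-n}\ge(230\varepsilon)^{-2n}.\qquad\square$$

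Theorems 4.3 and 4.4 prove (1.1).

**Example 4.5.** Consider the Lorentz cone $\{(t,u)\in\mathbb R\times\mathbb R^{d-1}:t\ge\|u\|_2\}$ with $k=(1,0)$. Here $\|(t,u)\|=|t|+\|u\|_2$, so $\kappa\le\sqrt2$. Therefore $\varepsilon\,N^-(\varepsilon)^{1/(2d-2)}$ lies between two positive absolute constants for all $d\ge2$ and $0<\varepsilon\le1$.

**Remark 4.6.** Condition (iii) of [6, Theorem 4.5] places the maximin set $\operatorname{Max}\bigcup_y\operatorname{Min}_w\bigcup_xF(x,y)$ inside $V^-(X)\cap I$. If a below-admissible $F$ satisfies that condition, the set $S$ of Theorem 4.3 therefore gives

$$\operatorname{Max}\bigcup_{y\in Y}\operatorname{Min}_w\bigcup_{x\in X}F(x,y)+\varepsilon k\subset\bigcup_{x\in S}F(x,y')+C,\qquad\forall y'\in Y.$$

**Remark 4.7.** Finite dimension is necessary. Suppose that $Z$ is an infinite-dimensional Hausdorff topological vector space, with $C$ and $k$ as before. Theorem 4.4 applies in subspaces of arbitrarily large finite dimension that contain $k$. So there is no uniform bound on $|S|$ for any $\varepsilon<1/230$, even for single-valued bilinear mappings.

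## 5. Minimax Theorems under Above-Convexities

Under the above-convexities, the shape of the cone matters. Let $m(\varepsilon)$ be the least size of a set $Q\subset B$ such that

$$\gamma(z)\le\max_{q\in Q}q(z)+\varepsilon\qquad\text{whenever }\|z\|\le1. \tag{5.1}$$

Taking for $Q$ a maximal $\varepsilon$-separated subset of $B$, we find

$$m(\varepsilon)\le(3/\varepsilon)^d,\qquad0<\varepsilon\le1. \tag{5.2}$$

**Theorem 5.1.** *Let $F:X\times Y\rightrightarrows I$ be above-admissible, let $0<\varepsilon\le1$, and put $m=m(\varepsilon/2)$. There is $S\subset X$ with*

$$|S|\le\Big(\frac{A\log(2m)}\varepsilon\Big)^{2m-2},\qquad\big(V^+(X)\cap I\big)+\varepsilon k\subset V^+(S). \tag{5.3}$$

*Proof.* Choose $Q$ of size $m$ satisfying (5.1) with error $\varepsilon/2$, and put

$$g(x,y)=\big(\max q(F(x,y))\big)_{q\in Q}\in[0,1]^m.$$

By (3.2), the single-valued mapping $g$ is below-admissible for $\mathbb R^m_+$, with interior point $(1,\dots,1)$. Let $S$ be given by Theorem 4.3 for $g$ and $\varepsilon/2$. If $m=1$, use Theorem 2.2 instead.

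Let $v\in V^+(X)\cap I$. Then $(q(v))_{q\in Q}$ is a maximin level of $g$ in $[0,1]^m$. So for every $y$ there is $x\in S$ such that $q(z-v)\le\varepsilon/2$ for all $q\in Q$ and $z\in F(x,y)$. Since $\|z-v\|\le1$, it follows that $\gamma(z-v)\le\varepsilon$. Thus $F(x,y)\subset v+\varepsilon k-C$. □

**Theorem 5.2.** *If $C$ is polyhedral with $m$ facets, there is $c=c(C,k)>0$ such that*

$$\Big(\frac c\varepsilon\Big)^{2m-2}\le N^+(\varepsilon)\le\Big(\frac{A\log(2m)}\varepsilon\Big)^{2m-2},\qquad0<\varepsilon\le1. \tag{5.4}$$

*If $C$ is not polyhedral, then $\varepsilon^rN^+(\varepsilon)\to\infty$ as $\varepsilon\to0$, for every $r>0$.*

*Proof.* In the polyhedral case, $B$ has $m$ vertices, so $m(\varepsilon/2)\le m$. Theorem 5.1 gives the upper bound. In the nonpolyhedral case, $B$ has infinitely many extreme points, and hence infinitely many exposed points by Straszewicz's theorem [14]. It therefore suffices to prove the lower bound in (5.4), with $c$ allowed to depend on $m$, whenever $B$ has at least $m\ge2$ exposed points.

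Cut off small caps around $m$ exposed points. This gives $z_1,\dots,z_m\in Z$ such that the sets $\{\xi\in B:\xi(z_i)>0\}$ are nonempty and pairwise disjoint. Rescale so that all $\gamma(z_i)$ equal one number $\beta>0$ and $\sum_i\|z_i\|\le1/2$.

Let $f=(f_1,\dots,f_m)$ be the mapping of Theorem 4.4 for $\mathbb R^m_+$, with interior point $(1,\dots,1)$. Put

$$F(x,y)=\frac k2+\sum_{i=1}^mf_i(x,y)\operatorname{co}\{0,z_i\}.$$

Since $0\le f_i\le1$, this is a bilinear mapping with values in $I$. Since the caps are disjoint,

$$\max\gamma(F(x,y))=\frac12+\max_{\xi\in B}\sum_if_i(x,y)\max\{0,\xi(z_i)\}=\frac12+\beta\max_if_i(x,y).$$

Thus $(1/2+\beta t)k\in V^+(S)$ for $F$ exactly when $(t,\dots,t)\in V^-(S)$ for $f$. The first of these levels lies in $I$ when $0\le t\le1$. By Theorem 4.4,

$$N^+(\beta\varepsilon)\ge(230\varepsilon)^{-(2m-2)},\qquad 0<\varepsilon\le1.$$

This is the lower bound with $c=\beta/230$ for accuracies at most $\beta$. For larger accuracies, that bound is trivial. □

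This proves (1.2). The next theorem gives the growth of $N^+$ for an arbitrary cone.

**Theorem 5.3.** *For every $C$ and $k$ as in Section 2 and every $0<\varepsilon\le1/100$,*

$$\frac{m(100\varepsilon)}{Ad^2\log(1/\varepsilon)}-1\ \le\ \log N^+(\varepsilon)\ \le\ A\,m(\varepsilon/2)\log\frac d\varepsilon. \tag{5.5}$$

*Proof.* The upper bound follows from (5.2) and (5.3). For the lower bound, we replace the disjoint caps of the preceding proof by a fractional packing of caps.

Put $r=33\varepsilon$, and let $z_1,\dots,z_\nu$ be an $r$-net in the unit ball of $Z$. Define

$$u_i=z_i-(\gamma(z_i)-r)k,\qquad K_i=\{\xi\in B:\xi(u_i)>0\}.$$

Then $\gamma(u_i)=r$ and $\|u_i\|\le2$. If $\|z-z_i\|\le r$ and $q\in K_i$, then $q(z)\ge\gamma(z)-3r$. So every set that meets all the $K_i$ has at least $m:=m(100\varepsilon)$ points. By (5.2), $\log(2m)\le d\log(1/\varepsilon)$. Hence

$$\tau^*\ge\frac m{Ad\log(2m)}\ge\frac{m}{Ad^2\log(1/\varepsilon)}. \tag{5.6}$$

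The first inequality follows from Lemma 2.4 when $\tau^*\le m$, and it is trivial otherwise. Normalizing optimal weights in that lemma, we obtain a probability vector $\lambda$ on $\{1,\dots,\nu\}$ with

$$\sum_{i:\xi\in K_i}\lambda_i\le\frac1{\tau^*},\qquad\forall\xi\in B. \tag{5.7}$$

Put $s=\lfloor\tau^*/16\rfloor$. We shall prove that $N^+(\varepsilon)\ge(3/2)^s$. This gives $\log N^+(\varepsilon)\ge\tau^*/40-1$, and (5.6) then gives (5.5). We may assume that $s\ge1$.

Let $X$ be the probability simplex on the sets $a\subset\{1,\dots,\nu\}$ with $\lambda(a)\ge1/2$. Let $Y$ be the probability simplex on the sets $b\subset\{1,\dots,\nu\}$ with $|b|\le s$. Define the bilinear mapping

$$F(x,y)=\frac k2+\frac14\sum_{a,b}x_ay_b\operatorname{co}\big(\{0\}\cup\{u_i:i\in a\cap b\}\big)\subset I, \tag{5.8}$$

and put $v=(1/2+r/32)k\in I$.

We first show that $v\in V^+(X)$. Given $y$, put $\hat y_i=\sum_{b\ni i}y_b$, so that $\sum_i\hat y_i\le s$. The set $a=\{i:\hat y_i\le2s\lambda_i\}$ has $\lambda(a)\ge1/2$. By (5.7), for every $\xi\in B$,

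$$\max\xi(F(a,y))\le\frac12+\frac r4\sum_{i\in a,\ \xi\in K_i}\hat y_i\le\frac12+\frac r4\cdot\frac{2s}{\tau^*}\le\frac12+\frac r{32}.$$

Thus $F(a,y)\subset v-C$, as required.

Now fix $x\in X$, and put $\hat x_i=\sum_{a\ni i}x_a\in[0,1]$. Since $\sum_i\lambda_i\hat x_i\ge1/2$, the set $T_x=\{i:\hat x_i\ge1/4\}$ has $\lambda(T_x)\ge1/3$. Suppose that $b$ contains some $i\in T_x$, and choose $\xi\in B$ with $\xi(u_i)=r$. Then

$$\max\xi(F(x,b))\ge\frac12+\frac r{16}>\frac12+\frac r{32}+\varepsilon.$$

So the inclusion $F(x,b)\subset v+\varepsilon k-C$ requires $b\cap T_x=\emptyset$.

Let $b$ be the set of values of $s$ independent samples from $\lambda$. For each fixed $x$, this inclusion has probability at most $(2/3)^s$. If $v+\varepsilon k\in V^+(S)$, then for every $b$ it holds for some $x\in S$. Hence $|S|\ge(3/2)^s$. □

**Corollary 5.4.** *For the Lorentz cone of Example 4.5 in fixed dimension $d\ge3$,*

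$$N^+(\varepsilon)=\exp\big(\varepsilon^{-(d-2)/2+o(1)}\big),\qquad\varepsilon\to0. \tag{5.9}$$

*For every other fixed pair $(C,k)$ in dimension $d$, the right side is an upper bound.*

*Proof.* For the Lorentz cone, $B$ is the Euclidean unit ball of $\mathbb R^{d-1}$. Condition (5.1) says that every unit vector $u$ satisfies $\langle q,u\rangle\ge1-\varepsilon$ for some $q\in Q$. Each $q$ accounts for at most a spherical cap of radius $O(\sqrt\varepsilon)$, and a $\sqrt\varepsilon$-net of the sphere suffices. So $m(\varepsilon)$ has order $\varepsilon^{-(d-2)/2}$.

By the theorem of Bronshtein and Ivanov [21], every fixed $n$-dimensional convex body is within distance $\varepsilon$ of an inscribed polytope with $O(\varepsilon^{-(n-1)/2})$ vertices. Hence $m(\varepsilon)=O(\varepsilon^{-(d-2)/2})$ for every cone. Both assertions now follow from Theorem 5.3. □

**Example 5.5.** In dimension three, $N^-(\varepsilon)$ has order $\varepsilon^{-4}$ for every cone. In contrast, $N^+(\varepsilon)$ has order $\varepsilon^{-4}$ for a triangular cone and $\varepsilon^{-6}$ for a square cone, and it equals $\exp(\varepsilon^{-1/2+o(1)})$ for a circular cone.

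**Remark 5.6.** We have not determined whether the factor $\log d$ in (1.1) or the logarithmic factors in (5.5) can be removed. They do not affect the exponents in (1.1), (1.2), or (5.9).
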